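\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\CRPS{{\rm CRPS}}
\def\Subst{{\rm Subst}}
\def\Ent{{\rm Ent}}
\def\Ldim{{\rm Ldim}}
\def\ch{{\rm ch}}
\def\f{{\bf f}}
\def\w{{\bf w}}
\def\Ex{{\mathbb E}}
\def\cS{{\cal S}}
\def\cO{{\cal O}}
\def\cU{{\cal U}}

\title{Time-Independent Regret for Arbitrary Pools\\ of Specialized Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper studies prediction with expert advice for an arbitrary, possibly
uncountable, pool of specialized experts which is known to the learner. In each
context an expert either sleeps or follows one of $N$ forecasting methods with
some confidence. Contexts, forecasts and outcomes are adversarial. We ask which
pools admit a regret bound that depends neither on time nor on the expert.

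For confidence levels $0$ and $1$ the answer is the same for every closed loss
function with a largest mixability constant $\eta\in(0,\infty)$. Such a bound
exists if and only if the eluder dimension $d$ of the pool is finite, where a
sleeping expert disagrees with nobody. The minimax regret lies between
$\frac{1}{2\eta}\ln(1+d)$ and $\frac{1500}{\eta}d^2\ln N$.

For the Continuous Ranked Probability Score ($\CRPS$) on $[a,b]$ and arbitrary
confidence levels, the minimax regret is exactly $\frac{b-a}{2}$ times an
information capacity of the pool. If the levels lie on a finite uniform grid,
this regret is finite if and only if $d$ and a Littlestone dimension of the pool
are finite, and otherwise it grows at least logarithmically with time.
Computational efficiency is not claimed.
\end{abstract}

\section{Introduction}

A probabilistic forecast of a quantity such as electrical load is usually made by
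a model which is reliable only under some conditions: in one season, in one
region, or in a certain range of temperature. A distribution function $F$ on
$[a,b]$ is commonly compared with the outcome $y$ by the Continuous Ranked
Probability Score
$$
\CRPS(F,y)=\int_a^b (F(u)-1_{u\ge y})^2du
$$
(see~\citet{GR2007}).

In prediction with expert advice (PEA), a model together with its area of
competence is called a specialized, or sleeping, expert. The learner has to predict
almost as well as each expert on the steps where that expert is awake
(\citet{FSSW1997}, \citet{CV2009}). More generally, the steps are weighted by
confidence levels (\citet{BM2007}, \citet{GSE2014}). \citet{VT2021} proved that
$\CRPS$ is $\eta$-mixable with $\eta=\frac{2}{b-a}$. They also adapted the
aggregating algorithm (AA) of~\citet{Vov1998} to confidence levels, and obtained
the regret bound $\frac{1}{\eta}\ln n$ for a pool of $n$ experts. This bound does
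not grow with time, and it is the same for all experts.

The right areas of competence are seldom known. One would like to list all
plausible areas and to compete with every model on each of them. The pool is then
infinite, and the bound is lost. Prior weights $\pi_i$ give the bounds
$\frac1\eta\ln\frac{1}{\pi_i}$, which are not uniform in $i$. Covering the pool as
in~\citet{BPS2009} gives bounds which grow with the number of steps $T$. The same
problem arises in multi-group learning (see \citet{BL2020}, \citet{DHL2024} for
infinite families of groups, and~\citet{SCGS2026} for fast rates). For experts that
never sleep, square loss regret is analyzed by offset Rademacher complexity
(\citet{RS2014}). For specialized experts this complexity can be far too large.
It is unbounded for infinitely many disjoint areas with two experts in each,
although a separate copy of AA in each area has regret $\frac1\eta\ln 2$.

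In this paper we determine when a time-independent bound exists. The answer is given
by the following number $d$. Fix an expert. List rivals of this expert, each with a
context in which it contradicts the expert, so that no rival contradicts the expert
in a context listed earlier. A sleeping rival contradicts nobody. Then $d$ is the
supremum of the lengths of such lists. For experts that never sleep it is the
combinatorial version (\citet{LKFS2022}) of the eluder dimension of~\citet{RV2013}.

We assume that the pool is known to the learner and that the experts choose among
finitely many methods whose forecasts are arbitrary. In Section~\ref{sec-aa} we
define the capacity $C$ of a pool and give a version of AA with regret at most
$C/\eta$. In Section~\ref{sec-crps} we prove that for $\CRPS$ this bound is exact
for every pool.

The main result is in Section~\ref{sec-main}. For confidence levels $0$ and $1$,
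and for any closed loss function with a largest mixability constant, a
time-independent bound exists if and only if $d<\infty$. For $\CRPS$ we extend the
criterion to confidence levels on a finite uniform grid, and we show that on such a
grid an unbounded regret grows at least as $\ln T$. Section~\ref{sec-ex} contains
examples. In particular, the learner can compete with $N$ methods after any $s$
contexts, chosen in hindsight, are excluded from the comparison, with regret of
order $(s+\ln N)/\eta$.

Several tools come from earlier work. The formula for the regret is an analogue of
the redundancy--capacity theorem (see~\citet{Hau1997}). Using the value of a
martingale problem as a regularizer follows~\citet{SST2011}; versions of AA with
general entropies are studied by~\citet{MW2018}. The proof of Lemma~\ref{lem-chain}
is a localized form of the chaining with randomized covers of~\citet{ABDMNY2021}.
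The terms attached to pairs of experts in (\ref{eq-G}) were suggested by the
bookkeeping on edges in~\citet{BGR2020}.

\section{Preliminaries}

This section fixes the protocol and collects the definitions and known results
used below.

\subsection{Online learning}

Let $\Omega$ be a set of outcomes, $\Gamma$ a set of forecasts, and $\lambda(f,y)$
a real-valued loss function. There are $N\ge2$ forecasting methods and a nonempty
set $X$ of contexts. A {\it pool} is a nonempty set $E$ of experts, where an expert
$i$ is given by two functions
$$
k_i:X\to\{1,\dots,N\},\qquad p_i:X\to[0,1].
$$
In a context $x$ the expert follows the method $k_i(x)$ with confidence $p_i(x)$.
It is {\it awake} if $p_i(x)>0$. The sets $X$ and $E$ may have any cardinality.
The learner knows the pool and uses a deterministic strategy.

\medskip

{\bf Protocol~1}

{\small
\medskip\hrule\hrule\medskip
\noindent{\bf FOR} $t=1,2,\dots$
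\begin{enumerate}
\item Nature announces a context $x_t$ and the forecasts
$\f_t=(f_{1,t},\dots,f_{N,t})$ of the methods.
\item The learner chooses a forecast $f_t$.
\item Nature announces an outcome $y_t$. The learner loses $h_t=\lambda(f_t,y_t)$,
and the method $k$ loses $l_{k,t}=\lambda(f_{k,t},y_t)$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

The regret with respect to an expert $i$ is
$$
R^i_T=\sum_{t=1}^T p_i(x_t)\,(h_t-l_{k_i(x_t),t}).
$$
The minimax regret $R^*$ is the infimum of the numbers $R$ such that some strategy
guarantees $R^i_t\le R$ for all $i\in E$ and all $t\ge0$. We define $R^*_T$ in the
same way using only $t\le T$. A time-independent bound exists when $R^*<\infty$.

The setting of~\citet{VT2021} is the case $E=\{1,\dots,N\}$, $k_i\equiv i$, in which
the context is the vector of confidence levels.

\subsection{Aggregating Algorithm (AA)}

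A loss function is {\it $\eta$-mixable} if for any finite list of forecasts
$\f=(f_k)$ and any probability vector $\w=(w_k)$ there is a forecast
$f=\Subst(\f,\w)$ such that
\begin{equation}\label{eq-mix}
\sum_k w_k e^{\eta(\lambda(f,y)-\lambda(f_k,y))}\le 1\quad\mbox{for all }y.
\end{equation}
For such a loss function and a finite pool, Theorem~1 of~\citet{VT2021} gives
\begin{equation}\label{eq-finite}
R^*\le\frac{\ln|E|}{\eta}.
\end{equation}

We call $\lambda$ {\it closed} if the following holds for each function
$g:\Omega\to{\mathbb R}$. If for every $\epsilon>0$ some forecast satisfies
$\lambda(f,\cdot)\le g+\epsilon$, then some forecast satisfies
$\lambda(f,\cdot)\le g$. This is true when $\Gamma$ is compact and $\lambda$ is
continuous in $f$, as for the square loss, the Brier score and $\CRPS$. It is also
true for the logarithmic loss of positive distributions on a finite set.

\subsection{Square loss function and $\CRPS$}\label{sec-sq}

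For $\CRPS$ we take $\Omega=[a,b]$, and $\Gamma$ consists of all probability
distributions on $[a,b]$. This loss function is $\frac{2}{b-a}$-mixable
(\citet{VT2021}, Theorem~2; see also~\citet{KVB2021}).

In the lower bounds for $\CRPS$ the outcome is $y=a+(b-a)\omega$ with
$\omega\in\{0,1\}$. A method {\it predicts} $\phi\in[0,1]$ if it puts mass $\phi$ at
$b$ and mass $1-\phi$ at $a$. Its loss is then $(b-a)(\phi-\omega)^2$. For any
forecast $F$ of the learner, Jensen's inequality gives
\begin{equation}\label{eq-sq}
\CRPS(F,y)\ge(b-a)(\gamma-\omega)^2,\quad\mbox{where }
\gamma=\frac{1}{b-a}\int_a^b(1-F(u))du.
\end{equation}
So it is enough to prove these lower bounds for the square loss and to multiply them
by $b-a$.

\subsection{Dimensions of a pool}

Let $\cO$ be a class of functions $X\to[0,1]$. A {\it chain} of length $n$ consists
of $o_1,\dots,o_n\in\cO$ and $x_1,\dots,x_n\in X$ such that
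$$
o_j(x_j)>0\quad\mbox{and}\quad o_j(x_l)=0\ \mbox{ for } l<j.
$$
Let $\ch(\cO)$ be the supremum of the lengths of chains.

Consider a complete binary tree with a context at each inner node and two different
numbers on the edges leaving that node. It is {\it shattered} by $\cO$ if for each
path from the root to a leaf some $o\in\cO$ takes the values written along the path.
The Littlestone dimension $\Ldim(\cO)$ is the supremum of the depths of shattered
trees, and $\Ldim(\emptyset)=-1$ (\citet{Lit1988}, \citet{DSBS2015}).

Two experts {\it disagree} at $x$ if both are awake at $x$ and follow different
methods. For $\rho,i\in E$ put $o^\rho_i(x)=p_i(x)$ if $i$ and $\rho$ disagree at
$x$, and $o^\rho_i(x)=0$ otherwise. Let $\cO_\rho=\{o^\rho_i:i\in E\}$. The
{\it eluder dimension} and the {\it Littlestone dimension} of the pool are
$$
d=\sup_{\rho\in E}\ch(\cO_\rho),\qquad L=\sup_{\rho\in E}\Ldim(\cO_\rho).
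$$
For $\{0,1\}$-valued functions, the path of zeros in a shattered tree yields a chain,
so $\Ldim\le\ch$. In particular, $L\le d$ if all confidence levels are $0$ or $1$.

\section{AA for an arbitrary pool of experts with confidence}\label{sec-aa}

We first define the quantity which replaces $\ln|E|$ in (\ref{eq-finite}). Let
$\Delta$ be the set of finitely supported probability distributions on $E$. For
nonnegative $v_1,\dots,v_n$ with sum $v$ write
$$
\Ent(v_1,\dots,v_n)=\sum_k v_k\ln\frac{v}{v_k}.
$$
Here and below, terms with $v_k=0$ are omitted. This function is continuous and
concave. For $\mu\in\Delta$ and $x\in X$ define
$$
v_k(x,\mu)=\sum_{i:\,k_i(x)=k}\mu(i)p_i(x),\qquad
S_x(\mu)=\Ent(v_1(x,\mu),\dots,v_N(x,\mu)).
$$

Let $\cS$ be any nonempty family of concave functions on $\Delta$ which are continuous
on each finite-dimensional face of $\Delta$. An {\it inspection} is a finite rooted tree
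with a distribution $\mu\in\Delta$ at each node. An inner node also carries a function
$S\in\cS$ and positive probabilities $\pi_j$ of moving to its children, whose
distributions satisfy $\mu=\sum_j\pi_j\mu_j$. The {\it gain} at this node is
$$
S(\mu)-\sum_j\pi_jS(\mu_j)\ge0.
$$
The gain of the inspection is the expected sum of the gains along a random path from
the root to a leaf. Let $\Phi(\mu)\ge0$ be the supremum of the gains of inspections
with $\mu$ at the root, and let $C(\cS)=\sup_\mu\Phi(\mu)$. The {\it capacity of the
pool} is
$$
C=C(\{S_x:x\in X\}).
$$

An inspection defines a random expert $i$: draw a path, and then draw $i$ from the
distribution at its leaf. The distribution at a node is the conditional law of $i$
given that this node is reached. Let the expert take part at $x$ with probability
$p_i(x)$. The gain for $S_x$ is the information which the next move gives about
$k_i(x)$, conditionally on taking part, multiplied by the probability of taking part.

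For $0<\delta<1$, a {\it $\delta$-inspection} is an inspection in which every inner
node has two equally likely children $\mu_+$ and $\mu_-$ with
$|\mu_\pm(i)-\mu(i)|\le\delta\mu(i)$ for all $i$. At such a node
\begin{equation}\label{eq-alpha}
v_k(x,\mu_\pm)=(1\pm\alpha_k)v_k(x,\mu),\qquad|\alpha_k|\le\delta,
\end{equation}
where we take $\alpha_k=0$ if $v_k(x,\mu)=0$.

\begin{lemma}\label{lem-cap}
\begin{enumerate}
\item[(i)] If $C(\cS)<\infty$, then $\Phi-S$ is concave for each $S\in\cS$. Hence
$\Phi$ is concave.
\item[(ii)] If $G:\Delta\to[0,\infty)$ and $G-S$ is concave for each $S\in\cS$, then
$C(\cS)\le\sup G$.
\item[(iii)] For each $0<\delta<1$, $C(\cS)$ is the supremum of the gains of
$\delta$-inspections.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app-cap}.

We now derive the weights of the algorithm. Assume that $C<\infty$, and let $\Phi$
correspond to the family $\{S_x\}$. For $z\in{\mathbb R}^E$ write
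$\langle\mu,z\rangle=\sum_i\mu(i)z_i$. The algorithm maintains the condition
\begin{equation}\label{eq-inv}
\langle\mu,z\rangle+\Phi(\mu)\le C\quad\mbox{for all }\mu\in\Delta.
\end{equation}
We claim that under (\ref{eq-inv}), for each context $x$, there is a probability
vector $\w$ such that
\begin{equation}\label{eq-w}
\langle\mu,z\rangle+\Phi(\mu)-S_x(\mu)-\sum_kv_k(x,\mu)\ln w_k\le C
\quad\mbox{for all }\mu\in\Delta.
\end{equation}

We use the minimax theorem of~\citet{Fan1953}: if a real function is concave in $\mu$
on a convex set, and continuous and convex in $\w$ on a compact convex set, then
$\min_\w\sup_\mu=\sup_\mu\min_\w$. By Lemma~\ref{lem-cap}(i), it applies to the
left-hand side of (\ref{eq-w}) on the set of $\w$ with all $w_k\ge\epsilon/N$, where
$0<\epsilon<1$. Given $\mu$, let $v_k=v_k(x,\mu)$ and $v=\sum_kv_k\le1$. Take
$w_k=(1-\epsilon)v_k/v+\epsilon/N$, or any $\w$ if $v=0$. The left-hand side is then at
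most $C-\ln(1-\epsilon)$. So a single vector $\w^\epsilon$ gives this bound for all
$\mu$. Any limit point of $\w^\epsilon$ as $\epsilon\to0$ satisfies (\ref{eq-w}). In
particular, it has $w_k>0$ whenever $v_k(x,\mu)>0$ for some $\mu$.

\medskip

{\bf Algorithm~1}

{\small
\medskip\hrule\hrule\medskip
Put $z_i=0$ for all $i\in E$.

\medskip
\noindent{\bf FOR} $t=1,2,\dots$
\begin{enumerate}
\item Read $x_t$ and $\f_t$. Choose weights $\w_t$ satisfying (\ref{eq-w}) for $x=x_t$.
\item Output $f_t=\Subst(\f_t,\w_t)$.
\item Read $y_t$, and add $\eta\,p_i(x_t)(h_t-l_{k_i(x_t),t})$ to each $z_i$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

\begin{theorem}\label{th-aa}
If $\lambda$ is $\eta$-mixable and $C<\infty$, then Algorithm~1 is well defined and
$R^i_T\le C/\eta$ for all $i\in E$ and all $T$.
\end{theorem}
{\it Proof}. Condition (\ref{eq-inv}) holds for $z=0$. Suppose that it holds before
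step $t$, and fix $\mu$. At this step $\langle\mu,z\rangle$ changes by $\sum_kv_kr_k$,
where $v_k=v_k(x_t,\mu)$ and $r_k=\eta(h_t-l_{k,t})$. If $v=\sum_kv_k$ is zero, there is
no change. Otherwise, by Jensen's inequality and (\ref{eq-mix}),
$$
\sum_k\frac{v_k}{v}\ln\frac{v\,w_{k,t}e^{r_k}}{v_k}\le\ln\sum_kw_{k,t}e^{r_k}\le0.
$$
Thus $\sum_kv_kr_k\le-S_{x_t}(\mu)-\sum_kv_k\ln w_{k,t}$, and (\ref{eq-w}) shows that
(\ref{eq-inv}) holds after the step. Taking $\mu$ concentrated at $i$ gives
$\eta R^i_T=z_i\le C$. $\Box$

\section{Aggregation of probability forecasts}\label{sec-crps}

For $\CRPS$, Algorithm~1 is minimax optimal for each individual pool.

\begin{theorem}\label{th-exact}
For $\CRPS$ on $[a,b]$ and any pool with confidence levels in $[0,1]$,
$$
R^*=\lim_{T\to\infty}R^*_T=\frac{b-a}{2}\,C,
$$
where the value $\infty$ is allowed.
\end{theorem}
{\it Proof}. The sequence $R^*_T$ is nondecreasing, and
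$R^*_T\le R^*\le\frac{b-a}{2}C$ by Theorem~\ref{th-aa}. For the lower bound we use the
square loss, as explained in Section~\ref{sec-sq}.

Nature moves randomly along a $\delta$-inspection. At a node carrying $\mu$ and $S_x$ it
announces the context $x$, and the method $k$ predicts $\phi_k=(1+\alpha_k)/2$, with
$\alpha_k$ from (\ref{eq-alpha}). The outcome is $\omega=1$ if the next node is $\mu_+$,
and $\omega=0$ otherwise. Let $i$ be the random expert of the inspection.

Fix a node and write $v_k=v_k(x,\mu)$. If all $v_k$ vanish, the node contributes neither
gain nor regret. Otherwise let $\bar\phi=\sum_kv_k\phi_k/\sum_kv_k$. Given the node, the
learner's prediction $\gamma$ is fixed, and the expectation of
$p_i(x)1_{k_i(x)=k}\,\omega$ is $\frac12v_k(x,\mu_+)=v_k\phi_k$. So the expected
increment of the regret with respect to $i$ is
$$
\sum_kv_k(\gamma-\phi_k)^2\ge\sum_kv_k(\bar\phi-\phi_k)^2.
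$$
Since $\Ent$ is homogeneous, the gain at the node equals
$$
\sum_kv_k\left(\phi_k\ln\frac{\phi_k}{\bar\phi}
+(1-\phi_k)\ln\frac{1-\phi_k}{1-\bar\phi}\right)
\le\frac{2}{1-\delta^2}\sum_kv_k(\phi_k-\bar\phi)^2.
$$
The inequality is Taylor's formula: the second derivative of the bracket in $\phi_k$ is
$\frac{1}{\phi_k(1-\phi_k)}$, which is at most $\frac{4}{1-\delta^2}$ on
$[\frac{1-\delta}{2},\frac{1+\delta}{2}]$.

Therefore, for every strategy, the expected regret at the leaf is at least
$\frac{1-\delta^2}{2}$ times the gain of the inspection. By Lemma~\ref{lem-cap}(iii) and
(\ref{eq-sq}), $\lim_TR^*_T\ge(1-\delta^2)\frac{b-a}{2}C$. Let $\delta\to0$. $\Box$

\section{Criterion for time-independent regret}\label{sec-main}

It remains to find out when the capacity is finite. The main step is the following bound,
which involves neither the number of experts nor the number of contexts.

\begin{theorem}\label{th-upper}
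Let $q\ge1$ be an integer, and let all confidence levels belong to
$\{0,\frac1q,\frac2q,\dots,1\}$. If $d$ and $L$ are finite, then
$$
C\le750\,q\,d\,(d+L)\ln(qN).
$$
\end{theorem}
{\it Proof}. We cover the pool by auxiliary pools, so that each expert belongs to at most
$d$ of them. Each auxiliary pool is treated by chaining. Then we glue the resulting
potentials together.

The chaining step concerns the functions
$$
S^+_x(\mu)=-\sum_kv_k(x,\mu)\ln v_k(x,\mu).
$$

\begin{lemma}\label{lem-chain}
Let a pool with confidence levels in $\{0,\frac1q,\dots,1\}$ be divided into $K$ classes.
Assume that members of the same class never disagree, and that the functions $p_i$ of each
class have $\ch\le d$ and $\Ldim\le L$. Then
$$
C(\{S^+_x\})\le17q\,\big((d+L)(11+5\ln q)+3\ln K\big).
$$
\end{lemma}
This lemma is proved in Appendix~\ref{app-chain}. The classes are supplied by the next
lemma, proved in Appendix~\ref{app-split}.

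\begin{lemma}\label{lem-split}
Let a pool have eluder dimension at most $d$, and let $\rho\in E$. The pool can be divided
into at most $N^{2d}$ classes with the following property. If two members of a class both
disagree with $\rho$ at $x$, then they follow the same method at $x$.
\end{lemma}

An inspection involves finitely many experts, and passing to a subpool does not increase
$d$ or $L$. So we may assume that $E$ is finite. Fix a linear order on $E$.

\smallskip
{\it Step 1: critics}. Call a context {\it contested} if some two experts disagree at it.
At the other contexts $S_x=0$. For a contested $x$ and a method $k$, let $\rho(x,k)$ be the
first expert which is awake at $x$ and follows a method other than $k$. Call $\rho$ a
{\it critic} of $i$ if $\rho=\rho(x,k_i(x))$ for some contested $x$ at which $i$ is awake.

Each expert $i$ has at most $d$ critics. Indeed, list them in decreasing order,
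$\rho_1>\dots>\rho_n$, with the corresponding contexts $x_1,\dots,x_n$. The expert $\rho_j$
disagrees with $i$ at $x_j$. For $l<j$ it does not disagree with $i$ at $x_l$, because it
precedes $\rho_l$. This is a chain in $\cO_i$, so $n\le d$.

For a contested $x$, let $\rho$ be the first expert awake at $x$, and let
$\sigma=\rho(x,k_\rho(x))$. Then
\begin{equation}\label{eq-two}
\rho(x,k)=\sigma\ \mbox{ if }k=k_\rho(x),\qquad\rho(x,k)=\rho\ \mbox{ otherwise}.
\end{equation}
In particular, $\rho$ and $\sigma$ are critics of each other.

\smallskip
{\it Step 2: auxiliary pools}. Let $E_\rho$ be the set of experts which have $\rho$ as a
critic. Empty sets $E_\rho$ are ignored. We make $E_\rho$ a pool with the same functions
$k_i$ and with new confidence levels: $p^\rho_i(x)=p_i(x)$ if $x$ is contested and
$\rho(x,k_i(x))=\rho$, and $p^\rho_i(x)=0$ otherwise.

If $p^\rho_i(x)>0$, then $i$ disagrees with $\rho$ at $x$ in the original pool. So members of
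one class from Lemma~\ref{lem-split} never disagree in the auxiliary pool. Within a class, the
method followed at $x$ by the members with $o^\rho_i(x)>0$ depends only on $x$. Hence
$p^\rho_i$ is $o^\rho_i$ multiplied by the indicator of a set which depends only on the class.
Such a multiplication increases neither $\ch$ nor $\Ldim$.

Let $\Phi_\rho$ be the function $\Phi$ of the family $\{S^+_x\}$ for the pool $E_\rho$. By
Lemma~\ref{lem-chain} with $K\le N^{2d}$, and since $11\le16\ln N$,
$$
0\le\Phi_\rho\le B,\qquad B=374\,q(d+L)\ln(qN).
$$

\smallskip
{\it Step 3: gluing}. For $\mu\in\Delta$ put $m_\rho=\mu(E_\rho)$ and
$\Psi_\rho(\mu)=m_\rho\Phi_\rho(\mu(\cdot\,|E_\rho))$, with $\Psi_\rho(\mu)=0$ if $m_\rho=0$.
For a contested $x$ write $v_k=v_k(x,\mu)$ and
$$
S^\rho_x(\mu)=\sum_{k:\,\rho(x,k)=\rho}v_k\ln\frac{m_\rho}{v_k}.
$$
Every expert contributing to one of these $v_k$ belongs to $E_\rho$. Therefore
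\begin{equation}\label{eq-mass}
\sum_{k:\,\rho(x,k)=\rho}v_k\le m_\rho,
\end{equation}
and $S^\rho_x$ is obtained from the function $S^+_x$ of the auxiliary pool in the same way as
$\Psi_\rho$ is obtained from $\Phi_\rho$. The homogeneous extension of a concave function is
concave. So $\Psi_\rho$ and $\Psi_\rho-S^\rho_x$ are concave by Lemma~\ref{lem-cap}(i). Define
\begin{equation}\label{eq-G}
G=2\sum_\rho\Psi_\rho+2\sum_{\{\rho,\sigma\}}\Ent(m_\rho,m_\sigma),
\end{equation}
where the second sum is over unordered pairs of experts which are critics of each other.

We claim that $G-S_x$ is concave for every $x$. All terms of $G$ are concave, so we need only
consider a contested $x$. Take $\rho$ and $\sigma$ from (\ref{eq-two}). It suffices to prove
concavity of
\begin{equation}\label{eq-rest}
2S^\rho_x+2S^\sigma_x+2\,\Ent(m_\rho,m_\sigma)-S_x.
\end{equation}
This function is continuous. Restrict it to an open segment in $\Delta$. Each of $v_k$,
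$m_\rho$, $m_\sigma$ is affine on the segment, and is either positive or identically zero there.
Denote their logarithmic derivatives by $\alpha_k$, $\beta_\rho$, $\beta_\sigma$, taking $0$ for
a function which is identically zero. Direct differentiation gives
\begin{eqnarray*}
-S_x''&=&\min_c\sum_kv_k(\alpha_k-c)^2,\\
-(S^\rho_x+S^\sigma_x)''&=&\sum_kv_k(\alpha_k-\beta_{\rho(x,k)})^2,\\
-\Ent(m_\rho,m_\sigma)''&=&
\min_c\big(m_\rho(\beta_\rho-c)^2+m_\sigma(\beta_\sigma-c)^2\big).
\end{eqnarray*}
Take the minimizer $c$ of the third line. By (\ref{eq-mass}),
$$
\sum_kv_k(\alpha_k-c)^2\le2\sum_kv_k(\alpha_k-\beta_{\rho(x,k)})^2
+2m_\rho(\beta_\rho-c)^2+2m_\sigma(\beta_\sigma-c)^2.
$$
Thus the second derivative of (\ref{eq-rest}) is nonpositive, and the claim follows.

By Step~1, $\sum_\rho m_\rho\le d$, and each expert occurs in at most $d$ pairs. Also,
$\Ent(m_\rho,m_\sigma)\le(m_\rho+m_\sigma)\ln2$. Hence
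$$
0\le G\le2dB+2d^2\ln2\le750\,q\,d(d+L)\ln(qN).
$$
It remains to apply Lemma~\ref{lem-cap}(ii). $\Box$

\subsection{Sleeping experts}

For binary confidence levels we obtain a criterion which does not depend on the loss function.

\begin{theorem}\label{th-main}
Let $\lambda$ be a closed loss function, and let $\eta\in(0,\infty)$ be the largest number for
which it is $\eta$-mixable. For every pool with confidence levels in $\{0,1\}$,
$$
\frac{\ln(1+d)}{2\eta}\le R^*\le\frac{1500\,d^2\ln N}{\eta}.
$$
In particular, a time-independent regret bound exists if and only if the eluder dimension of the
pool is finite.
\end{theorem}
{\it Proof}. The upper bound follows from Theorems~\ref{th-aa} and~\ref{th-upper}, since $q=1$
and $L\le d$. For the lower bound we need the optimality of AA for two experts. Results of this
kind go back to \citet{Vov1998,Vov1999}. A proof under our assumptions is given in
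Appendix~\ref{app-two}.

\begin{lemma}\label{lem-two}
Let $\lambda$ and $\eta$ be as in Theorem~\ref{th-main}. If a strategy keeps its regrets with
respect to two methods at most $R_1$ and $R_2$ at all times, then
$e^{-\eta R_1}+e^{-\eta R_2}\le1$.
\end{lemma}

Let a strategy guarantee regret at most $R$ for the pool. Let experts $i_1,\dots,i_n$ and contexts
$x_1,\dots,x_n$ form a chain in $\cO_\rho$. Put $\tau=e^{-\eta R}/\eta$, so that
$e^{-\eta\tau}+e^{-\eta R}>1$.

Nature plays $n$ phases. Throughout phase $j$ the context is $x_j$, and all methods other than
$k_\rho(x_j)$ issue a common forecast. This is a game with two methods, followed by $\rho$ and by
$i_j$. By Lemma~\ref{lem-two}, nature can reach a moment when the regret accumulated in this phase
exceeds $\tau$ for $\rho$ or exceeds $R$ for $i_j$. The phase ends at that moment.

Suppose that all phases before $j$ ended in the first way. In each of them $i_j$ either slept or
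followed the same method as $\rho$. So its regret at the start of phase $j$ is nonnegative, and
this phase cannot end in the second way. By induction, the final regret with respect to $\rho$ is
at least $n\tau$. Hence $n\le\eta Re^{\eta R}\le e^{2\eta R}-1$. $\Box$

\subsection{Probabilistic forecasts with confidence}

With intermediate confidence levels the second dimension is needed as well. The next theorem also
shows that there is no rate of growth between a constant and $\ln T$.

\begin{theorem}\label{th-conf}
Consider $\CRPS$ on $[a,b]$ and a pool with confidence levels in $\{0,\frac1q,\dots,1\}$.
\begin{enumerate}
\item[(i)] If $d$ and $L$ are finite, then $R^*\le375(b-a)\,q\,d(d+L)\ln(qN)$.
\item[(ii)] If $m\ge1$ is an integer, $d\ge4^m$ and $T\ge8^m$, then
$R^*_T\ge(b-a)\frac{m}{16q}$.
\item[(iii)] For all $T$, $R^*_T\ge(b-a)\frac{\min\{L,T\}}{1024q^5}$.
\end{enumerate}
Thus $R^*<\infty$ if and only if both $d$ and $L$ are finite. Otherwise $R^*_T=\Omega(\ln T)$.
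\end{theorem}
{\it Proof}. Part (i) follows from Theorems~\ref{th-aa} and~\ref{th-upper}. In the other two parts
we use the square loss. Write the learner's prediction as $\frac12+g$ and the outcome as
$\omega=(1+\varepsilon)/2$, where $\varepsilon=\pm1$. The excess loss of the learner over the
prediction $\frac12$ is $g^2-\varepsilon g$.

(ii) Take a chain of length $4^m$ in some $\cO_\rho$, with experts $i_j$ and contexts $x_j$. In
phase $j$ the context is $x_j$, the method $k_\rho(x_j)$ predicts $\frac12$, and the other methods
predict $1$. A phase has at most $m$ steps. Put $\tau_s=2^{s-m-2}$ for $1\le s\le m$. At step $s$
of the phase nature chooses $\omega=1$ if $g\le\tau_s$. Otherwise it chooses $\omega=0$ and ends
the phase.

If a phase ends with $\omega=0$ at step $s$, the total excess loss over the method of $\rho$ in
this phase is at least $\tau_s-\sum_{l<s}\tau_l=2^{-m-1}$. If all phases end in this way, the
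regret with respect to $\rho$ is at least $2^{m-1}/q\ge\frac{m}{16q}$.

Otherwise let $j$ be the first phase in which all $m$ outcomes equal $1$. In each earlier phase
$i_j$ slept or followed the method of $\rho$ with constant confidence. So it starts phase $j$ with
nonnegative regret. At each step of this phase its loss is zero, while the learner loses
$(\frac12-g)^2\ge\frac1{16}$. Its regret therefore reaches $\frac{m}{16q}$. In both cases at most
$m4^m\le8^m$ steps are used.

(iii) Let $n=\min\{L,T\}\ge1$, and take a tree of depth $n$ shattered by some $\cO_\rho$. Nature
moves down the tree using independent fair signs $\varepsilon_t$, which also give the outcomes. It
takes the edge with the larger number when $\varepsilon_t=1$. At each context $x_t$ of the tree
$\rho$ is awake. Its method predicts $\frac12$, and the other methods predict $\frac12+\alpha$,
where $\alpha=\frac{1}{4q}$.

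Let a strategy guarantee regret at most $R$ up to time $T$. Then
$R\ge\Ex R^\rho_n\ge\frac1q\Ex\sum_tg_t^2$. Let $i$ be an expert for which $o^\rho_i$ takes the
values on the realized path. We have
$$
R^i_n=\sum_{t=1}^np_i(x_t)(g_t^2-\varepsilon_tg_t)
+\sum_{t=1}^no^\rho_i(x_t)(\varepsilon_t\alpha-\alpha^2).
$$
The expectation of the first sum is at least $-\Ex\sum_t|g_t|\ge-\sqrt{nqR}$. The two numbers at a
node differ by at least $1/q$, so the expectation of the second sum is at least
$n(\frac{\alpha}{2q}-\alpha^2)=\frac{n}{16q^2}$. Hence $R+\sqrt{nqR}\ge\frac{n}{16q^2}$. One of the
two terms on the left is at least $\frac{n}{32q^2}$, and so $R\ge\frac{n}{1024q^5}$. $\Box$

\section{Examples}\label{sec-ex}

In this section the loss function is $\CRPS$ and $\eta=\frac{2}{b-a}$, so that $R^*=C/\eta$.

\subsection{Areas of competence chosen in hindsight}

Let $\cal D$ be a family of subsets of $X$, called areas. For each method $k$ and each
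$D\in{\cal D}$ introduce an expert which follows $k$ with full confidence on $D$ and sleeps outside
$D$. By Theorem~\ref{th-conf}, a time-independent bound holds on all areas at once if and only if
the following configurations have bounded length $n$:
$$
D_0,D_1,\dots,D_n\in{\cal D},\qquad x_j\in D_0\cap D_j,\qquad x_l\notin D_j\ \mbox{ for }l<j.
$$

Let $X$ be infinite, and let the areas be the complements of all sets of at most $s$ contexts. For
example, the contexts are measuring sites, and any $s$ of them may later be declared faulty,
however often they were used. Divide the experts into $N$ classes by their method. In each class
$\Ldim\le\ch\le s+1$. The function $S^+_x-S_x=-v\ln v$, where $v=\sum_kv_k$, is concave, so
$C\le C(\{S^+_x\})$. Lemma~\ref{lem-chain} now gives the upper bound in
$$
\max\Big\{\ln N,\ \frac{s}{512}\Big\}\le C\le374(s+1)+51\ln N.
$$
For the lower bound, an inspection which reveals one of the $N$ always awake experts, chosen
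uniformly, gains $\ln N$. Also $L\ge s$, so Theorem~\ref{th-conf}(iii) applies. Thus $R^*$ is of
order $(s+\ln N)/\eta$. Applying (\ref{eq-finite}) to the contexts seen in $T$ steps gives only
$O(s\ln T+\ln N)/\eta$.

More generally, let the sites be divided into infinitely many regions, and let an area be any union
of $r$ regions with at most $s$ sites removed. A configuration as above has at most $s+1$ contexts in
each region of $D_0$. So $d\le r(s+1)$, and the regret is again bounded.

\subsection{Sharpness of the bounds}

Let one expert always follow method $1$. For $1\le j\le n$ let expert $j$ follow method $2$ in the
context $j$ and sleep elsewhere. Then $d=n$, and $R^*\le\frac1\eta\ln(1+d)$ by (\ref{eq-finite}). So
the lower bound of Theorem~\ref{th-main} is attained up to a factor of $2$.

For $n=\infty$ the regret of this pool is unbounded, although at most two experts are ever awake
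together. At most $T+1$ experts wake up in $T$ steps. Numbering them in order of appearance and using
(\ref{eq-finite}), we obtain $R^*_T\le\frac1\eta\ln(T+1)$. So the rate $\ln T$ in
Theorem~\ref{th-conf} cannot be raised.

Next, let $X$ have $d$ elements, and take all $N^d$ always awake experts. The eluder dimension is $d$.
Revealing the methods of a uniformly chosen expert one context at a time gains $d\ln N$. Together with
(\ref{eq-finite}) this gives $C=d\ln N$. So the upper bound of Theorem~\ref{th-main} cannot be improved
by more than a factor of order $d$.

Finally, the criterion fails if no restriction is put on the confidence levels. In the pool with
$n=\infty$, give expert $j$ the confidence $1/j$ in its context. We still have $d=\infty$. Run AA for
sleeping experts as if these levels were equal to $1$, with prior weight $\frac12$ for the always awake
expert and $2^{-j-1}$ for expert $j$. The regret with respect to expert $j$ is at most
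$\frac1j\cdot\frac{(j+1)\ln2}{\eta}$. Hence $R^*\le\frac{2\ln2}{\eta}$.

\section{Conclusion}

We have studied how far the time-independent regret bound for specialized experts extends beyond finite
pools. For $\CRPS$ on an interval, the logarithm of the number of experts is replaced by the capacity of
the pool, and the resulting bound is exact. For sleeping experts and any closed loss function with a
largest mixability constant, a bound exists precisely when the eluder dimension is finite. For $\CRPS$
with confidence levels on a finite uniform grid, the Littlestone dimension must be finite too.

Three questions remain open. For sleeping experts, the largest capacity of a pool of eluder dimension $d$
lies between $d\ln N$ and $1500d^2\ln N$, and we do not know its order. For unrestricted confidence levels
we have the exact formula of Theorem~\ref{th-exact}, but no combinatorial criterion. Finally, Algorithm~1
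uses the function $\Phi$, and we have no efficient way to compute it in general.

\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{lem-cap}}\label{app-cap}

{\it Proof}. (i) Let $\mu=\sum_j\pi_j\mu_j$. Use this splitting and the function $S$ at the root, and
continue with nearly optimal inspections from each $\mu_j$. This gives
$\Phi(\mu)\ge S(\mu)+\sum_j\pi_j(\Phi(\mu_j)-S(\mu_j))$.

(ii) The gain at a node is at most $G(\mu)-\sum_j\pi_jG(\mu_j)$. The expected sum of these differences
telescopes, and it is at most the value of $G$ at the root.

(iii) Let $C_\delta$ be the supremum of the gains of $\delta$-inspections. We may assume that it is finite.
Take any inspection, with $\mu_0$ at the root. Let $\Delta_0$ be the set of distributions with the same
support as $\mu_0$. For $\mu\in\Delta_0$ let $\Phi_\delta(\mu)$ be the supremum of the gains of
$\delta$-inspections starting at $\mu$.

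Fix $S\in\cS$. The function $J=\Phi_\delta-S$ is bounded on $\Delta_0$. As in (i), it satisfies
$2J(\mu)\ge J(\mu_+)+J(\mu_-)$ for every splitting allowed in a $\delta$-inspection. Divide a closed segment
in $\Delta_0$ into $2n$ equal parts. For large $n$ the values of $J$ at the points of division form a concave
sequence. So $J$ is midpoint concave on $\Delta_0$ and, being bounded, it is concave.

Replace each distribution $\mu$ of the given inspection by $(1-s)\mu+s\mu_0$, where $0<s<1$. The result is an
inspection inside $\Delta_0$. By the argument of (ii), its gain is at most $\Phi_\delta(\mu_0)\le C_\delta$.
Let $s\to0$ and use continuity. $\Box$

\subsection{Proof of Lemma~\ref{lem-chain}}\label{app-chain}

{\it Proof}. By Lemma~\ref{lem-cap}(iii) it is enough to bound the gain of a $\frac12$-inspection. Adding
trivial splittings, we may assume that all its leaves have depth $T$. The path is given by independent fair
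signs $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$. The context $x_t$ and the numbers $\alpha_{k,t}$ from
(\ref{eq-alpha}) are functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$.

For a class $c$, let $k^c(x)$ be the method followed by its members awake at $x$, or any method if there are
none. Put $A^c_t=\alpha_{k^c(x_t),t}$. Let $i$ be the random expert of the inspection and $c(i)$ its class.
Write
$$
p_t=p_i(x_t),\qquad A_t=A^{c(i)}_t,\qquad W=\sum_{t:\,p_t>0}A_t^2,\qquad V=\Ex W.
$$
The gain at a node is $\frac12\sum_k\sum_\pm v_k(1\pm\alpha_k)\ln(1\pm\alpha_k)$. This is the conditional
expectation of $p_t\ln(1+\varepsilon_tA_t)$ given the node. Since $\ln(1+u)\le u-u^2/3$ for $|u|\le\frac12$,
the gain of the inspection is at most
\begin{equation}\label{eq-gain}
\Ex\sum_tp_t\varepsilon_tA_t-\frac{V}{3q}.
\end{equation}
Put $M=d+L$, $\theta=\frac{1}{17q}$ and $\nu_j=4^j\theta^2$ for $j\ge0$.

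\smallskip
{\it Trackers}. We approximate $p_t$ by random sequences $u_t\in\{0,\frac1q,\dots,1\}$. A tracker for a class
$c$ keeps a set $\cU$ of functions, initially all confidence functions of the class. Write
$\cU_{t,u}=\{p\in\cU:p(x_t)=u\}$. The {\it default value} $\hat u_t$ is $0$ if all functions in $\cU$ vanish at
$x_t$. Otherwise it is the smallest positive level $u$ which maximizes $\Ldim(\cU_{t,u})$ among positive levels.
If the tracker outputs $u_t\ne\hat u_t$, we say that it makes a {\it correction}, and $\cU$ is replaced by
$\cU_{t,u_t}$. Otherwise $\cU$ is unchanged. There are two kinds of trackers.

A {\it blind} tracker outputs $0$ if $\hat u_t=0$. If $\hat u_t>0$, it outputs $\hat u_t$ with probability
$e^{-\nu_0(A^c_t)^2}$, and otherwise one of the other $q$ levels, chosen uniformly.

An {\it informed} tracker of order $j$ knows $i$ and uses the class $c(i)$. It outputs $\hat u_t$ if
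$\hat u_t=p_t$. If $\hat u_t\ne p_t$, it outputs $\hat u_t$ with probability $e^{-\nu_jA_t^2}$, and otherwise
$p_t$. Denote its output by $u^j_t$. Informed trackers of different orders are independent given
$(\varepsilon,i)$.

For an informed tracker $p_i$ always stays in $\cU$, so $\hat u_t=0$ implies $p_t=0$. This tracker makes at most
$M$ corrections. Indeed, just before a correction to $0$, the set $\cU$ contains a function which is positive at
$x_t$ and vanishes at the contexts of all earlier corrections to $0$. These corrections form a chain, so there
are at most $d$ of them. At a correction to a positive level we have
$\Ldim(\cU_{t,p_t})\le\Ldim(\cU_{t,\hat u_t})$, and hence $\Ldim(\cU_{t,p_t})\le\Ldim(\cU)-1$. So there are at
most $L$ such corrections.

If $\hat u_t\ne p_t$, the conditional expectation of $A_t^21_{u^j_t\ne p_t}$ is $A_t^2e^{-\nu_jA_t^2}$. This is
at most $(1-e^{-\nu_jA_t^2})/\nu_j$, which is the probability of a correction divided by $\nu_j$. Therefore
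\begin{equation}\label{eq-err}
\Ex\sum_{t:\,u^j_t\ne p_t}A_t^2\le\frac{M}{\nu_j}.
\end{equation}

\smallskip
{\it Change of measure}. Fix $(\varepsilon,i)$ and a possible output sequence of the informed tracker of order
$j$. Compare its probability with its probability for the blind tracker of the class $c(i)$. The ratio is a
product over the steps, with the following factors:
\begin{itemize}
\item $1$, if $\hat u_t=0$;
\item $e^{\nu_0A_t^2}$, if $\hat u_t=p_t>0$;
\item at most $1$, if $\hat u_t\ne p_t$ and there is no correction;
\item $q(1-e^{-\nu_jA_t^2})/(1-e^{-\nu_0A_t^2})\le4^jq$, at a correction.
\end{itemize}
So the ratio is at most $e^{Z_j}$, where $Z_j=\theta^2W+M\ln(4^jq)$.

Let $\Ex_0$ denote expectation in a reference model, in which the class $c$ is uniform and independent of
$\varepsilon$, and $u,u'$ are produced by two blind trackers which are independent given $(\varepsilon,c)$. Let
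$Y(\varepsilon,c,u,u')$ satisfy $\Ex_0e^Y\le1$. Then
$$
\Ex\big[e^{Y(\varepsilon,c(i),u^j,u^{j+1})-Z_j-Z_{j+1}}\,\big|\,\varepsilon,i\big]
\le\Ex_0[e^Y|\,\varepsilon,\,c=c(i)]\le K\,\Ex_0[e^Y|\,\varepsilon].
$$
The signs have the same law in both models. Taking expectations and using Jensen's inequality, we obtain
\begin{equation}\label{eq-dv}
\Ex Y(\varepsilon,c(i),u^j,u^{j+1})\le\ln K+\Ex Z_j+\Ex Z_{j+1}.
\end{equation}
If $Y$ does not depend on $u'$, the same argument gives this bound without $\Ex Z_{j+1}$.

In the reference model $\varepsilon_t$ is independent of the class, the earlier signs, and the outputs up to and
including step $t$. Since $\cosh s\le e^{s^2/2}$, the condition $\Ex_0e^Y\le1$ holds for
$$
Y=\sum_t\Big(\xi_t\varepsilon_tA^c_t-\frac12(\xi_tA^c_t)^2\Big)
$$
whenever $\xi_t$ is a function of $(u_t,u'_t)$.

\smallskip
{\it Chaining}. First take $\xi_t=\theta u_t$ and $j=0$. Since $(u^0_t)^2\le1_{p_t>0}+1_{u^0_t\ne p_t}$, the
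bounds (\ref{eq-err}) and (\ref{eq-dv}) give
$$
\Ex\sum_tu^0_t\varepsilon_tA_t\le\frac32\theta V+\frac{M/2+M\ln q+\ln K}{\theta}.
$$
Next take $\xi_t=2^j\theta(u'_t-u_t)$. Since
$(u^{j+1}_t-u^j_t)^2\le1_{u^j_t\ne p_t}+1_{u^{j+1}_t\ne p_t}$, we obtain
\begin{eqnarray*}
&&\Ex\sum_t(u^{j+1}_t-u^j_t)\varepsilon_tA_t\\
&&\qquad\le2^{-j}\left(2\theta V+\frac{5M/8+2M\ln q+(2j+1)M\ln4+\ln K}{\theta}\right).
\end{eqnarray*}
By (\ref{eq-err}), $\Ex|\sum_t(u^j_t-p_t)\varepsilon_tA_t|\le\sqrt{TM/\nu_j}$, which tends to $0$ as
$j\to\infty$. We sum the above bounds using $\sum_{j\ge0}2^{-j}=2$, $\sum_{j\ge0}(2j+1)2^{-j}=6$ and
$\frac74+6\ln4<11$. This gives
$$
\Ex\sum_tp_t\varepsilon_tA_t\le\frac{11}{2}\theta V+\frac{M(11+5\ln q)+3\ln K}{\theta}.
$$
Since $\frac{11}{2}\theta\le\frac{1}{3q}$, the lemma follows from (\ref{eq-gain}). $\Box$

\subsection{Proof of Lemma~\ref{lem-split}}\label{app-split}

{\it Proof}. Let the {\it label} of $i$ at $x$ be $k_i(x)$ if $i$ disagrees with $\rho$ at $x$, and $0$ otherwise.
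At most $N$ labels occur at each context. Start with the single class $E$. If two members of a class have
different nonzero labels at some context, split this class according to the label at that context, and repeat.
It suffices to show that each expert $i$ takes part in at most $2d$ splittings.

Consider the splittings at which $i$ has label $0$. At each of them choose a member of the current class of $i$
with a nonzero label. It disagrees with $\rho$ at this context. At the earlier splittings of this kind it had label
$0$, as $i$ did. This gives a chain in $\cO_\rho$, so there are at most $d$ such splittings.

Consider the splittings at which $i$ has a nonzero label. At each of them choose a member of the current class with
a different nonzero label. It disagrees with $i$ at this context. At the earlier splittings of this kind it followed
the same method as $i$. This gives a chain in $\cO_i$, so again there are at most $d$. $\Box$

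\subsection{Proof of Lemma~\ref{lem-two}}\label{app-two}

{\it Proof}. Let $\cal R$ be the set of pairs $(R_1,R_2)$ which some strategy guarantees. Both coordinates are
nonnegative, since the regrets start at zero. If the lemma fails, then for some $\eta'>\eta$
$$
Q=\sup_{\cal R}\big(e^{-\eta'R_1}+e^{-\eta'R_2}\big)>1.
$$
Both terms are at most $1$, so a maximizing sequence $(R^n_1,R^n_2)$ is bounded. We may assume that it converges.
Then $e^{-\eta'R^n_1}/Q\to w$ and $e^{-\eta'R^n_2}/Q\to1-w$ for some $w\in(0,1)$.

Take any forecasts $f_1,f_2$, and let $f^n$ be the first reply to them of a strategy which guarantees
$(R^n_1,R^n_2)$. After an outcome $y$, the continuation of this strategy guarantees the pair with coordinates
$R^n_k-\lambda(f^n,y)+\lambda(f_k,y)$. By the definition of $Q$,
$$
\sum_{k=1}^2e^{-\eta'R^n_k}e^{-\eta'\lambda(f_k,y)}\le Qe^{-\eta'\lambda(f^n,y)}.
$$
Hence $\lambda(f^n,y)\le g_w(y)+o(1)$ uniformly in $y$, where
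$$
g_w(y)=-\frac{1}{\eta'}\ln\big(we^{-\eta'\lambda(f_1,y)}+(1-w)e^{-\eta'\lambda(f_2,y)}\big).
$$
Since $\lambda$ is closed, some forecast has loss at most $g_w$.

Let $I$ be the set of $u\in[0,1]$ such that, for all $f_1,f_2$, some forecast has loss at most $g_u$. It contains
$0$, $1$ and $w$. Together with $u$ and $u'$ it contains $wu+(1-w)u'$, so it is dense in $[0,1]$. For $0<u<1$ we have
$g_{u'}\to g_u$ uniformly as $u'\to u$. Since $\lambda$ is closed, $I=[0,1]$. By induction on the number of forecasts,
$\lambda$ is $\eta'$-mixable. This contradicts the maximality of $\eta$. $\Box$

\end{document}
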